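\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\fR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tp}{\top}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}

\title{Is All Learning Convex Optimization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning rule that decreases a loss can be written as natural gradient descent, in a metric that is largely arbitrary. This paper asks whether the metric can be chosen to make the loss convex. We show that the answer depends only on the learning curves, the graphs of loss against time. Consider a smooth flow that descends a loss $\cL$ to a nondegenerate minimum, and let $\rho=-\ddot\cL/(2\dot\cL)$ on a compact sublevel set. If $0<\mu<\inf\rho$ and $\sup\rho<\beta$, then a bi-Lipschitz map into a finite-dimensional feature space turns the rule into \emph{ordinary} gradient flow on a $\mu$-strongly convex, $\beta$-smooth function. Loss values and time are unchanged, and both thresholds are sharp. The rule need not be a gradient flow, and the loss need not have convex sublevel sets.

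It follows that the optimal condition number of the loss, over all metrics that represent the rule, is $\sup\rho/\inf\rho$. We also determine when the features can be smooth at the minimum, and show that their number cannot be bounded in terms of the number of parameters.
\end{abstract}

\section{Introduction}

Much of the theory of learning concerns gradient descent on convex losses. Yet many learning rules in neuroscience and machine learning are not gradient descent, and most of their losses are not convex. Shoji, Suzuki and Kozachkov \cite{SSK} addressed the first of these gaps. If a rule $\dot\theta=g(\theta)$ strictly decreases a loss $\cL$, and $y=-\nabla\cL$, then $Mg=y$ for some symmetric positive definite matrix $M$. The rule is therefore natural gradient descent in the metric $M$. They showed that the metrics with this property are exactly
\begin{equation}\label{eq:canonical}
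M=\frac{yy^\tp}{y^\tp g}+M_\perp ,
\end{equation}
where $M_\perp$ is positive semidefinite with kernel spanned by $g$. They then used the freedom in $M_\perp$ to minimize the condition number of $M$ at each point.

This paper spends the same freedom on the second gap. Can $M_\perp$ be chosen, as a function of $\theta$, so that the loss is convex in the geometry of $M$? More ambitiously, can $M$ be induced by a Euclidean space of features, in which the rule is plain gradient descent on an ordinary convex function? The rule and the loss are both given, and neither may be changed.

There is one evident obstruction. Along the gradient flow of a convex function, the loss is a convex function of time \cite{Brezis,BSZ}. We show that, with an arbitrarily small margin, this obstruction is the only one. Learning curves describe the loss in just one of $D$ directions, but the other $D-1$ directions can always be made to cooperate.

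\paragraph{Formal Setting}
Let $g\colon\fR^D\to\fR^D$ and $\cL\colon\fR^D\to\fR$ be smooth, meaning $C^\infty$. We write $\varphi_t$ for the flow of $\dot\theta=g(\theta)$, and $\dot f=Df\,g$ for the derivative of a function $f$ along it. Put
\[
y=-\nabla\cL,\qquad h=y^\tp g=-\dot\cL,\qquad A=Dg(0),\qquad H=\nabla^2\cL(0).
\]
Unless stated otherwise, we assume the following.
\begin{enumerate}
\item The origin is an equilibrium and a nondegenerate minimum: $g(0)=y(0)=0$, $\cL(0)=0$ and $H\succ0$.
\item The set $X=\{\cL\le1\}$ is compact, and $h>0$ on $X_*=X\setminus\{0\}$.
\end{enumerate}
Then $X$ is a connected domain with smooth boundary. Every trajectory in $X_*$ enters through the boundary and converges to the origin. Other sublevel sets are covered by multiplying $\cL$ by a constant.

\paragraph{Learning Curves}
The learning curve of $\theta$ is the function $t\mapsto\cL(\varphi_t(\theta))$. We measure its convexity by
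\[
\rho=-\frac{\ddot\cL}{2\dot\cL}=-\frac{\dot h}{2h},\qquad \rho_-=\inf_{X_*}\rho,\qquad \rho_+=\sup_{X_*}\rho .
\]
No metric enters this definition. For the gradient flow of a function of one variable, $\rho$ is the second derivative of that function. If $\rho_->0$, then integrating $\dot h=2\rho\dot\cL$ along a trajectory gives
\begin{equation}\label{eq:hL}
2\rho_-\cL\le h\le2\rho_+\cL .
\end{equation}
The first inequality and $\dot h=O(\|\theta\|^2)$ show that $\rho_+$ is then finite.

\paragraph{Convex Models}
Recall that a differentiable function $F$ is $\mu$-strongly convex if $F-\frac\mu2\|\cdot\|^2$ is convex, and $\beta$-smooth if $\nabla F$ is $\beta$-Lipschitz.

\begin{definition}
A \emph{convex model} of $(g,\cL)$ consists of a continuous feature map $\Phi\colon X\to\fR^N$ and a differentiable convex function $F\colon\fR^N\to\fR$ such that, along every trajectory in $X$,
\[
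F(\Phi(\theta))=\cL(\theta)\qquad\text{and}\qquad\frac{d}{dt}\Phi(\theta)=-\nabla F(\Phi(\theta)).
\]
It is a \emph{$(\mu,\beta)$-model} if $F$ is $\mu$-strongly convex and $\beta$-smooth.
\end{definition}

The gradient flow in this definition is unconstrained. Once started on $\Phi(X)$, it stays there without any projection.

\section{Main Results}

\subsection{Continuous-Time Learning Rules}

\begin{theorem}\label{thm:main}
Let $0<\mu<\beta$.
\begin{enumerate}
\item[(a)] If a $(\mu,\beta)$-model exists, then $\mu\le\rho_-$ and $\rho_+\le\beta$.
\item[(b)] If $\mu<\rho_-$ and $\rho_+<\beta$, then a $(\mu,\beta)$-model exists in some finite dimension $N$, with $\Phi$ bi-Lipschitz on $X$ and smooth on $X_*$.
\item[(c)] The map $\Phi$ in (b) can be chosen smooth on all of $X$ if and only if $HA$ is symmetric.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of the necessary conditions]
Let $x(t)$ be the image of a trajectory and $v(t)=\nabla F(x(t))$, so that $h=\|v\|^2=\|\dot x\|^2$. The curve $v$ is Lipschitz. Wherever it is differentiable,
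\[
\rho h=-\tfrac12\dot h=\dot x^\tp\dot v\in[\mu h,\beta h].
\]
Since $\rho$ is continuous, (a) follows. Next, wherever $\Phi$ is differentiable, the matrix $M=D\Phi^\tp D\Phi$ satisfies
\begin{equation}\label{eq:pullback}
Mg=-D\Phi^\tp\nabla F(\Phi)=y .
\end{equation}
If $\Phi$ is bi-Lipschitz and $C^1$ near the origin, then $M(0)\succ0$ and $M(0)A=-H$. Hence $HA=-HM(0)^{-1}H$ is symmetric.
\end{proof}

The constructions for (b) and (c) are given in Appendix~\ref{app}. We describe the idea here.

\paragraph{How the Features Are Built}
A single convex learning curve is produced by a convex function on a ray. Finitely many curves can be placed on orthogonal rays, by adding their functions. The difficulty is to do this for a continuum of trajectories with finitely many features.

We give each trajectory a unit vector that rotates rapidly as the trajectory varies. Distant trajectories then become almost orthogonal, and nearby ones are pulled far enough apart to accommodate their different learning curves. The rotation has to be renewed at every scale of the loss, so that $\Phi$ stays Lipschitz up to the minimum. This produces a map that satisfies \eqref{eq:pullback} up to a small error. A metric of the form \eqref{eq:canonical}, realized by Nash's embedding theorem, cancels the error exactly.

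\paragraph{Optimal Metrics}
For a smooth metric with $Mg=y$, the Riemannian Hessian of the loss is (see \cite{WS})
\begin{equation}\label{eq:hess}
\Hess_M\cL=-\tfrac12\big(\dot M+M\,Dg+Dg^\tp M\big).
\end{equation}
The loss is geodesically $\mu$-strongly convex and $\beta$-smooth if
\begin{equation}\label{eq:gconvex}
\mu M\preceq\Hess_M\cL\preceq\beta M .
\end{equation}
We call $\beta/\mu$ a condition number of the loss in the metric $M$.

\begin{corollary}\label{cor:metric}
If $0<\mu<\rho_-$ and $\rho_+<\beta$, then some smooth metric of the form \eqref{eq:canonical} satisfies \eqref{eq:gconvex} on $X_*$, with $M$ and $M^{-1}$ bounded. It can be taken smooth on $X$ when $HA$ is symmetric. Conversely, $Mg=y$ and \eqref{eq:gconvex} imply $\mu\le\rho_-$ and $\rho_+\le\beta$. Thus, when $\rho_->0$, the infimum of the condition numbers of the loss is
\[
\rho_+/\rho_- .
\]
\end{corollary}

\begin{proof}
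Take $M=D\Phi^\tp D\Phi$ with $\Phi$ from Theorem~\ref{thm:main}. By \eqref{eq:hess},
\[
v^\tp(\Hess_M\cL)\,v=-(D\Phi\,v)^\tp D\dot\Phi\,v=(D\Phi\,v)^\tp D(\nabla F\circ\Phi)\,v .
\]
Taking difference quotients shows that this lies between $\mu\,v^\tp Mv$ and $\beta\,v^\tp Mv$. Conversely, in any metric with $Mg=y$, the Riemannian gradient of $\cL$ is $-g$ and its squared length is $h$. Differentiating this squared length gives
\begin{equation}\label{eq:pinned}
(\Hess_M\cL)\,g=-\tfrac12\nabla h,\qquad\text{so}\qquad g^\tp(\Hess_M\cL)\,g=\rho\;g^\tp Mg .
\end{equation}
Testing \eqref{eq:gconvex} on $g$ now gives $\mu\le\rho\le\beta$.
\end{proof}

In particular, arbitrary curved metrics achieve no better constants than Euclidean feature spaces do.

\paragraph{Losses That Do Not Improve Monotonically}
In \cite{SSK}, a loss with temporary setbacks is made monotone by integrating it once in time. Integrating twice makes its learning curves convex. The next statement does not use the standing assumptions.

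\begin{corollary}\label{cor:average}
Let $g$ be smooth, with a flow defined for all real times. Suppose that the origin attracts every trajectory and that the eigenvalues of $A$ have negative real parts. Let $\cL$ be smooth and positive off the origin, with $\cL(0)=0$, $H\succ0$ and compact sublevel sets. Put
\[
V(\theta)=\int_0^\infty t\,\cL(\varphi_t(\theta))\,dt .
\]
Then on every sublevel set of $V$, the pair $(g,V)$ has a bi-Lipschitz $(\mu,\beta)$-model for some $0<\mu<\beta$.
\end{corollary}

\begin{proof}
The map $\varphi_t$ and all its derivatives decay exponentially, locally uniformly in $\theta$. This follows by induction from the variational equations, whose forcing terms are products of lower derivatives. Hence $V$ is smooth, $-\dot V=\int_0^\infty\cL\circ\varphi_t\,dt$, and $\ddot V=\cL$. The functions $V$, $-\dot V$ and $\ddot V$ are positive off the origin and have nondegenerate minima there. So $-\ddot V/(2\dot V)$ lies between positive constants on bounded sets. Finally, $V\ge c/2$ outside the compact set $\bigcup_{0\le t\le1}\varphi_{-t}\{\cL\le c\}$, so $V$ has compact sublevel sets. Apply Theorem~\ref{thm:main}.
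\end{proof}

\paragraph{The Number of Features}
A change of coordinates, which is the case $N=D$, is not enough for Theorem~\ref{thm:main}. Neither is any fixed number of extra dimensions. From now on, $\chi\colon\fR\to[0,1]$ is a fixed smooth even function that equals $1$ on $[-1,1]$, is supported in $(-2,2)$, and is nonincreasing on $[0,\infty)$.

\begin{prop}\label{prop:dimension}
For every $N$ there is a rule with $D=2$, $\cL=\|\theta\|^2$ and $\rho_-\ge1$ that has no convex model in $\fR^N$.
\end{prop}

\begin{proof}
Let $K>9^N$ and $\lambda_i=1024^i$. Choose points $\theta_1,\dots,\theta_K$ on the unit circle and a smooth function $a\ge0$ on the circle with $a(\theta_i)=\log\lambda_i$. With $s=-\log\|\theta\|$, define
\[
g(\theta)=-\lambda(\theta)\,\theta,\qquad\log\lambda=a(\theta/\|\theta\|)\,\chi(s/T)\qquad\text{on }X.
\]
This is smooth because $\lambda=1$ near the origin. We have $h=2\lambda\|\theta\|^2$ and $\dot\lambda\le0$, so $\rho\ge\lambda\ge1$.

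Suppose that a convex model exists, and translate it so that $\Phi(0)=0$. Put $x_i=\Phi(\theta_i)$ and $v_i=\nabla F(x_i)$, so that $\|v_i\|=\sqrt{2\lambda_i}$. The norm of $x_i$ is at most the length of its trajectory. For large $T$ this gives
\[
\|x_i\|\le\int_0^\infty\sqrt{2/\lambda}\;e^{-s}\,ds\le\sqrt{2/\lambda_i}+\sqrt2\,e^{-T}\le2/\sqrt{\lambda_i}.
\]
Since $F(0)=0$ and $F(x_i)=1$, convexity gives $v_j^\tp x_j\ge1$ and $v_j^\tp x_i\le v_j^\tp x_j$. In particular $\|x_i\|\ge1/\sqrt{2\lambda_i}$. Writing hats for unit vectors, we obtain for $i<j$
\[
\hat v_j^\tp\hat x_j\ge\frac1{2\sqrt2},\qquad\hat v_j^\tp\hat x_i\le\frac{\|x_j\|}{\|x_i\|}\le\frac{2\sqrt2}{32}.
\]
So the $K$ unit vectors $\hat x_i$ are more than $1/4$ apart. Comparing volumes of balls gives $K\le9^N$, a contradiction.
\end{proof}

\subsection{Degenerate and Discrete-Time Learning Rules}

If infinitely many features are allowed, and they are not required to determine $\theta$, then no regularity is needed. A single convex function serves every rule. On the Hilbert space $L^2(0,\infty)$, consider the $L^1$ norm $\|x\|_1=\int|x(z)|\,dz$. Its gradient flow is soft thresholding, $x_t=\sign(x)(|x|-t)_+$.

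\begin{prop}\label{prop:l1}
Let $\varphi_t$ be a semiflow on an arbitrary set, and let $\cL\ge0$ be a function on that set. The following are equivalent.
\begin{enumerate}
\item Every learning curve is continuous, convex and integrable.
\item Some map $\Phi$ into a Hilbert space carries $\varphi_t$ to the gradient flow of a lower semicontinuous convex function $F$, with $F\circ\Phi=\cL$ and $\min F=0$.
\item Statement 2 holds with $F=\|\cdot\|_1$ on $L^2(0,\infty)$.
\end{enumerate}
In discrete time, suppose that the learning curves are convex summable sequences, and let $\eta>0$. Then there is a map $\Phi$ into $L^2(0,\infty)$ with $\|\Phi\|_1=\cL$ and
\[
\Phi(\theta_{t+1})=\Phi(\theta_t)-\eta\sign\Phi(\theta_t).
\]
\end{prop}

\begin{proof}
Clearly 3 implies 2. Under 2, the learning curves are continuous and convex \cite[Chapter III]{Brezis}. They are integrable because $\frac d{dt}\frac12\|x_t-x^*\|^2\le-F(x_t)$ for a minimizer $x^*$.

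Assume 1, and let $\lambda$ be the learning curve of $\theta$. Let $\Phi(\theta)(z)$ be the length of the initial time interval on which $-\dot\lambda>z$. Then $\Phi(\varphi_t(\theta))=(\Phi(\theta)-t)_+$, and Fubini's theorem gives
\[
\int\Phi\,dz=-\int\dot\lambda\,dt=\cL,\qquad\int\Phi^2\,dz=2\iint(\Phi-t)_+\,dz\,dt=2\int\lambda\,dt<\infty .
\]
This proves 3. In discrete time take $\Phi(\theta)(z)=\eta\,\#\{t:\lambda_t-\lambda_{t+1}>\eta z\}$. In the same way, $\|\Phi\|_1=\lambda_0$ and $\int\Phi^2\le2\eta\sum_t\lambda_t$. One step lowers each nonzero value of $\Phi$ by $\eta$.
\end{proof}

\section{Applications}

\paragraph{Linear Time-Invariant Dynamics}
The first example in \cite{SSK} is a stable system $\dot\theta=A\theta$ with the loss $\cL=\theta^\tp\Sigma\theta$, where $\Sigma A+A^\tp\Sigma=-I$. Here
\[
h=\|\theta\|^2,\qquad\rho=-\frac{\theta^\tp A\theta}{\|\theta\|^2}.
\]
A strongly convex model therefore exists exactly when $A+A^\tp\prec0$. The optimal condition number is that of $-(A+A^\tp)$, however large the antisymmetric part of $A$ may be. The matrix $HA=2\Sigma A$ is symmetric only if it equals $-I$. So for asymmetric $A$, a bi-Lipschitz feature map is never $C^1$ at the origin.

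This example also shows that the margin in Corollary~\ref{cor:metric} cannot be removed. Take
\[
A=\begin{pmatrix}-1&1\\-1&-2\end{pmatrix},\qquad\Sigma=\frac1{18}\begin{pmatrix}8&1\\1&5\end{pmatrix}.
\]
Then $\rho_-=1$ and $\rho_+=2$, with $\rho=1$ at $\theta=(1,0)$. If $\Hess_M\cL\succeq M$, then \eqref{eq:pinned} forces $(\Hess_M\cL-M)g=0$ at this point. That means $\nabla h=2\nabla\cL$, which is false there. The condition number $2$ is approached but not attained.

\paragraph{Gradient Descent on a Nonconvex Loss}
If $g=-\nabla\cL$, then $HA=-H^2$ is symmetric and
\[
\rho=\frac{\nabla\cL^\tp\,\nabla^2\cL\;\nabla\cL}{\|\nabla\cL\|^2}.
\]
Only the curvature along the gradient matters. For example, a two-layer scalar linear network with target zero and weight decay has the loss $\cL(a,b)=\frac12(a^2b^2+a^2+b^2)$. Its sublevel sets are not all convex, since $\cL(4,0)=\cL(0,4)=8$ and $\cL(2,2)=12$. However,
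\[
\nabla\cL^\tp\,\nabla^2\cL\;\nabla\cL=(1+b^2)(\partial_a\cL)^2+(1+a^2)(\partial_b\cL)^2+4a^2b^2(1+a^2)(1+b^2)\ge\|\nabla\cL\|^2 .
\]
So for every $\mu<1$, training on any sublevel set embeds smoothly in the gradient flow of a $\mu$-strongly convex function, with the same loss values.

\section{Discussion}

\paragraph{Contributions and Related Work}
The existence of a metric with $Mg=y$ goes back to McLachlan, Quispel and Robidoux \cite{MQR} and to B\'arta, Chill and Fa\v{s}angov\'a \cite{BCF}. The description \eqref{eq:canonical} of all such metrics, and the idea of optimizing over them, come from \cite{SSK}. Brooks and Maas \cite{BM} determined when the metric can be smooth at a nondegenerate critical point, and the symmetry condition in Theorem~\ref{thm:main}(c) is theirs. These results do not control the convexity of the loss.

Wensing and Slotine \cite{WS} showed that geodesic strong convexity is equivalent to contraction of the natural gradient flow in the same metric. Converse theorems such as \cite{Giesl} supply a contraction metric for a stable equilibrium, but that metric need not satisfy $Mg=y$ for a given loss. Corollary~\ref{cor:metric} supplies one metric with both properties, at the optimal rates.

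The necessary condition in Theorem~\ref{thm:main}(a) is classical \cite{Brezis}, and Barzilai, Shamir and Zamani \cite{BSZ} recently studied convex learning curves in continuous and discrete time. The converses we know of give up part of the data. The Morse lemma makes the loss quadratic but ignores the rule. Linearization theorems \cite{GSW,LM} simplify the rule but ignore the loss. Durand-Cartagena and Lemenant \cite{DL} realize a single curve as a gradient trajectory of some convex function. To our knowledge, Theorem~\ref{thm:main} is the first converse that keeps the rule, the loss and the time parametrization on a whole sublevel set.

Several tools in the proof are borrowed. Lemma~\ref{lem:interp} is the interpolation argument of Taylor, Hendrickx and Glineur \cite{THG}. Rapidly rotating features are a device of Nash \cite{Nash54}. Tao \cite{Tao} used Nash's embedding theorem to realize prescribed flows inside potential wells. The compactness step in Lemma~\ref{lem:nash} adapts the special curve lemma of \cite{KM}.

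\paragraph{Limitations \& Future Work}
The features are built from the flow itself, so the theorem describes a rule and does not speed it up. Our proof gives no useful upper bound on $N$ or on the distortion of $\Phi$. The finite-dimensional result covers autonomous continuous-time rules with one nondegenerate minimum. For discrete updates and for manifolds of minima we have only Proposition~\ref{prop:l1}, whose features are infinite in number and retain only the learning curve. Finite-dimensional embeddings in those settings remain open.

\appendix

\section{Construction of the Feature Map}\label{app}

Throughout, we fix numbers with $0<\mu<\mu_1<\rho_-\le\rho_+<\beta_1<\beta$. We write $f_1\asymp f_2$ if $f_1/f_2$ lies between positive constants. By \eqref{eq:hL}, $\cL\asymp h\asymp\|g\|^2\asymp\|\theta\|^2$. We measure scale by
\[
s=-\tfrac12\log\cL\ge0,\qquad\text{so that}\qquad\|\theta\|\asymp e^{-s},\qquad\rho_-\le\dot s\le\rho_+ .
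\]
A prime always denotes evaluation at a second point $\theta'$.

A smooth function $f$ on $X_*$ has \emph{order $p$} if the seminorms $\sup\|\theta\|^{j-p}\|D^jf(\theta)\|$ are finite for all $j\ge0$. A family has order $p$ \emph{uniformly} if each seminorm is bounded on it. A sequence \emph{tends to zero in order $p$} if each seminorm does. When $f$ has order $p$ and $|s-s'|$ is bounded, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
f'-f=O(\|\theta\|^{p-1}\|\theta'-\theta\|),\qquad f'-f-Df\,(\theta'-\theta)=O(\|\theta\|^{p-2}\|\theta'-\theta\|^2).
\end{equation}

\paragraph{An Interpolation Inequality}
To a vector-valued map $\Phi$ on $X_*$ we associate
\[
P=-\dot\Phi-\mu\Phi,\qquad Q=\dot\Phi+\beta\Phi,\qquad\omega=D\Phi^\tp\dot\Phi-y,
\]
\[
G=(\beta-\mu)\Big(\cL-\frac\mu2\|\Phi\|^2\Big)-\frac12\|P\|^2,\qquad G^*=P^\tp Q-G .
\]
We add the map as a subscript when needed. The \emph{residual} $\omega$ measures the failure of \eqref{eq:pullback}. Since $P+Q=(\beta-\mu)\Phi$, differentiation gives
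\begin{equation}\label{eq:dG}
\nabla G-DQ^\tp P=(\beta-\mu)\,\omega .
\end{equation}
Define the \emph{gap}
\begin{equation}\label{eq:gap}
\Delta(\theta,\theta')=G'+G^*-P^\tp Q'-(\beta-\mu)\,\omega^\tp(\theta'-\theta).
\end{equation}
By \eqref{eq:dG}, the function $\Delta(\theta,\cdot)$ and its gradient vanish at $\theta$. For a \emph{mixture} $(\sqrt{1-\delta}\,\Phi,\sqrt\delta\,\Psi)$ with constant $\delta$, each of $\omega$, $G$, $G^*$ and $\Delta$ is the corresponding convex combination of its values for $\Phi$ and $\Psi$.

\begin{lemma}\label{lem:interp}
Let $\Phi\colon X_*\to\fR^N$ be smooth, with $D\Phi$ and $\Phi/\|\theta\|$ bounded. Suppose that $\omega=0$ and $\Delta\ge c\|\theta-\theta'\|^2$ for some $c>0$. Then $\Phi$, extended by $\Phi(0)=0$, is bi-Lipschitz and is the feature map of a $(\mu,\beta)$-model.
\end{lemma}

\begin{proof}
The function $\Gamma(q)=\sup_\theta\,[P^\tp q-G^*]$ is finite and convex. Since $\Delta\ge0$, we have $\Gamma(Q)=G$ and $P\in\partial\Gamma(Q)$ at every $\theta$. The Moreau envelope
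\[
\bar\Gamma(z)=\min_q\big[\Gamma(q)+\tfrac12\|z-q\|^2\big]
\]
is convex and $1$-smooth. At $z=P+Q$ the minimum is attained at $Q$, so $\bar\Gamma=G+\frac12\|P\|^2$ and $\nabla\bar\Gamma=P$ there. Hence
\[
F(x)=\frac\mu2\|x\|^2+\frac{\bar\Gamma((\beta-\mu)x)}{\beta-\mu}
\]
is $\mu$-strongly convex and $\beta$-smooth, with $F(\Phi)=\cL$ and $\nabla F(\Phi)=\mu\Phi+P=-\dot\Phi$. Both identities extend to the origin by continuity. The map $\Phi$ is Lipschitz because $D\Phi$ is bounded. Its inverse is Lipschitz because
\[
\Delta(\theta,\theta')+\Delta(\theta',\theta)=(P'-P)^\tp(Q'-Q)\le\tfrac14(\beta-\mu)^2\|\Phi'-\Phi\|^2.\qedhere
\]
\end{proof}

\paragraph{Removing a Small Residual}
We use Nash's theorem \cite{Nash56} in the following form. Every smooth compact Riemannian manifold, possibly with boundary, has a smooth isometric embedding in a Euclidean space whose dimension depends only on that of the manifold.

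\begin{lemma}\label{lem:nash}
Let $M_n$ be metrics on $X_*$, uniformly of order $0$, with $M_n\succeq cI$ for some $c>0$. Then there are smooth maps $\Psi_n$ from $X_*$ into a Euclidean space with
\[
D\Psi_n^\tp D\Psi_n=M_n,\qquad\|D^j\Psi_n\|\le C\|\theta\|^{1-j}\quad(0\le j\le3),
\]
where $C$ does not depend on $n$. If each $M_n$ agrees near the origin with a fixed smooth metric $M_0$ on $X$, then each $\Psi_n$ can be taken smooth on $X$.
\end{lemma}

\begin{proof}
First consider a family of metrics on a compact smooth domain $U$, bounded in every $C^j$ and uniformly positive definite. We claim that its members have isometric immersions with uniformly bounded $C^3$ norms in $\fR^\nu$, where $\nu$ is Nash's dimension for $U\times S^1$.

If not, there is a sequence in the family along which the infimum of these norms tends to infinity. By Arzel\`a--Ascoli, we may assume that it converges in every $C^j$ to a metric $M^\infty$. Take bump functions $0\le\zeta_i\le1$ on $S^1$ with disjoint supports, each attaining the value $1$. Pass to a subsequence $M^i$ with $\|\zeta_i\|_{C^i}\|M^i-M^\infty\|_{C^i}\le2^{-i}$. Then
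\[
M^\infty+\sum_i\zeta_i(z)(M^i-M^\infty)+dz^2
\]
is a smooth metric on $U\times S^1$. The slices of its Nash embedding realize every $M^i$ with a common $C^3$ bound. This contradiction proves the claim. Composing with the isometric map $x\mapsto\epsilon\nu^{-1/2}(e^{i\sqrt\nu x_j/\epsilon})_{j\le\nu}$, we may also require the images to lie on a sphere of fixed radius $\epsilon$ about $0$.

Now let the ball of radius $r_0$ lie in the interior of $X$. Cover $X_*$ by
\[
U_0=X\cap\{\|\theta\|\ge r_0/2\},\qquad U_k=\{2^{-k-1}r_0\le\|\theta\|\le2^{-k+1}r_0\}\quad(k\ge1).
\]
Choose functions $\chi_k$ supported in $U_k$, uniformly of order $0$, with $\sum\chi_k^2=1$. For a small fixed $\epsilon$,
\[
\tilde M_n=M_n-\epsilon^2\sum_k4^{-k}\nabla\chi_k\nabla\chi_k^\tp\succeq\frac c2I .
\]
After dilating $U_k$ by $2^k$, only two domains occur, and the claim applies to both. It gives isometric immersions $f_k$ of $(U_k,\tilde M_n)$ with $\|f_k\|=\epsilon2^{-k}$ and the required derivative bounds. Since $f_k^\tp Df_k=0$, the map
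\[
\Psi_n=\Big(\sum_{k\text{ even}}\chi_kf_k,\ \sum_{k\text{ odd}}\chi_kf_k\Big)
\]
induces the metric $M_n$.

For the last statement, end the cover with a ball $\{\|\theta\|\le2^{-k+1}r_0\}$ on which $M_n=M_0$, and take its cutoff equal to $1$ near the origin. The dilated metrics on this third domain also form a bounded family.
\end{proof}

\begin{lemma}\label{lem:correct}
Let $\Phi_n\colon X_*\to\fR^{N_n}$ be maps, each of order $1$. Suppose that
\begin{equation}\label{eq:goal}
\omega_{\Phi_n}\to0\text{ in order }1,\qquad\Delta_{\Phi_n}\ge c\|\theta-\theta'\|^2\text{ for all large }n,
\end{equation}
with $c>0$ independent of $n$. Then the conclusion of Theorem~\ref{thm:main}(b) holds.

Suppose also that each $\Phi_n$ is smooth on $X$, that each $\omega_{\Phi_n}$ vanishes near the origin, and that some smooth metric $M_0$ on $X$ satisfies $M_0g=y$. Then the feature map can be taken smooth on $X$.
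\end{lemma}

\begin{proof}
Choose $\delta_n\to0$ so slowly that $\omega_{\Phi_n}/\delta_n\to0$ in order $1$. In the first case put $M_0=I$. Define
\[
y_n=y-\frac{1-\delta_n}{\delta_n}\,\omega_{\Phi_n},\qquad M_n=\frac{y_ny_n^\tp}{y_n^\tp g}+M_0-\frac{M_0gg^\tp M_0}{g^\tp M_0g}.
\]
For large $n$ we have $y_n^\tp g\ge h/2$, so the angle between $y_n$ and $g$ stays away from $\pi/2$. Thus the $M_n$ are uniformly positive definite and uniformly of order $0$, and $M_ng=y_n$. In the second case, $M_n=M_0$ near the origin.

Take $\Psi_n$ from Lemma~\ref{lem:nash}. Then $\omega_{\Psi_n}=y_n-y$. We also have $|\Delta_{\Psi_n}|\le C\|\theta-\theta'\|^2$ uniformly in $n$. For $|s-s'|\le1$ this is \eqref{eq:taylor}. For the other pairs it holds because $\|\theta-\theta'\|\asymp\|\theta\|+\|\theta'\|$. The mixture $(\sqrt{1-\delta_n}\,\Phi_n,\sqrt{\delta_n}\,\Psi_n)$ therefore has zero residual, and its gap is at least $\frac c2\|\theta-\theta'\|^2$ for large $n$. Apply Lemma~\ref{lem:interp}.
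\end{proof}

\paragraph{Coordinates Along the Flow}
For each integer $k\ge0$, every trajectory in $X_*$ crosses $\{s=k\}$ exactly once. Let $\tau_k(\theta)$ be the signed time since that crossing, and let
\[
\xi_k(\theta)=c_*e^k\,\varphi_{-\tau_k(\theta)}(\theta)
\]
be the rescaled crossing point. The constant $c_*>0$ is chosen so that $\|\xi_k\|\le1/4$ for all $k$. Then $\dot\tau_k=1$ and $\dot\xi_k=0$, and the kernel of $D\xi_k$ is spanned by $g$.

As $k\to\infty$, the functions $e^kg(e^{-k}x)$ and $e^{2k}\cL(e^{-k}x)$ converge smoothly on compact sets to $Ax$ and $\frac12x^\tp Hx$. The limiting flow crosses the limiting level sets transversally, since \eqref{eq:hL} gives
\begin{equation}\label{eq:linear}
\rho_-\,v^\tp Hv\le-v^\tp HAv\le\rho_+\,v^\tp Hv .
\end{equation}
Consequently, on \emph{windows} $\{|s-k|\le m\}$ of any fixed width, the following statements hold uniformly in $k$.
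\begin{itemize}
\item The functions $\tau_k$ and $\xi_k$ have order $0$, and the pseudoinverse of $D\xi_k$ has order $1$.
\item Integration along the flow for bounded times preserves order.
\item $\|\theta-\theta'\|\asymp\|\theta\|\,(|s-s'|+\|\xi_k-\xi_k'\|)$.
\end{itemize}
We also need one estimate that holds beyond windows.

\begin{lemma}\label{lem:tail}
Let $E_k=e^{-k}/(e^{\mu_1\tau_k}+e^{\beta_1\tau_k})$. There are $C,\gamma>0$ such that, on $X_*$ and for all $k$,
\[
E_k\big(\|\theta\|^{-1}+\|D\xi_k\|\big)\le Ce^{-\gamma|s-k|}.
\]
\end{lemma}

\begin{proof}
Let $v\ne0$ solve $\dot v=Dg\,v$ along a trajectory. By \eqref{eq:linear}, the time derivative of $\frac12\log(v^\tp Hv)$ is within $C\|\theta\|$ of the interval $[-\rho_+,-\rho_-]$. The integral of $\|\theta\|$ along a trajectory is uniformly bounded. Therefore
\[
\|D\varphi_{-\tau}\|\le C\max(e^{\rho_-\tau},e^{\rho_+\tau})
\]
for either sign of $\tau$, as long as the trajectory stays in $X$.

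The matrix $D\xi_k$ is $c_*e^kD\varphi_{-\tau}$ at $\tau=\tau_k$, followed by the bounded projection $I-gy^\tp/h$ at the crossing point. So $\|D\xi_k\|\le Ce^k\max(e^{\rho_-\tau_k},e^{\rho_+\tau_k})$. The same bound holds for $\|\theta\|^{-1}\asymp e^s$. The lemma follows from $\mu_1<\rho_-$, $\rho_+<\beta_1$ and $|\tau_k|\ge|s-k|/\rho_+$.
\end{proof}

\paragraph{Amplitudes}
We first build a map that behaves correctly along each trajectory separately. Its main part $R$ has one coordinate for each scale. A small additional part $W$ makes the speed exact.

\begin{lemma}\label{lem:amp}
There are constants $c_0,c_1,C_1,S>0$ with the following property. For every large $m$, there are functions $R_k\colon X_*\to\fR$ and $W_k\colon X_*\to\fR^2$, for $k\ge0$, which are supported in $\{|s-k|\le2m\}$ and have order $1$ uniformly in $k$. With $Z=(R,W)$, $p_k=P_{R_k}$ and $q_k=Q_{R_k}$, they satisfy:
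\begin{enumerate}
\item[(i)] $\|\dot Z\|^2=h$, $\|R\|\asymp\|\theta\|$, and $G_Z,G_Z^*\ge c_0\|\theta\|^2$.
\item[(ii)] The quantity $\frac{c_0}2(\|\theta\|^2+\|\theta'\|^2)$ bounds $\|P_W\|\|Q_W'\|$ for all pairs of points. It bounds $\|P_Z\|\|Q_Z'\|$ when $|s-s'|\ge S$.
\item[(iii)] If $|s-s'|\le S$ and $j=\lfloor s\rfloor$, then $\dot P_Z^\tp\dot Q_Z'\ge c_1\|\theta\|^2$ and $p_jq_j'\ge c_1\|\theta\|^2$.
\item[(iv)] $|p_k|+|q_k|\le C_1E_k$ everywhere, and $p_k,q_k\ge0$ where $|s-k|\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a positive function $f$ \emph{admissible} if $\mu_1f\le-\dot f\le\beta_1f$. The $E_k$ are admissible. If $f_1$ and $f_2$ are admissible, then so are $(1/f_1+1/f_2)^{-1}$ and $\int_0^mf_1\circ\varphi_t\,dt$, and this integral is at most $f_1/\mu_1$.

\emph{Ideal amplitudes.} Put
\[
\alpha_k(s)=\frac{\sech(b(s-k))}{\big(\sum_{i\ge0}\sech^2(b(s-i))\big)^{1/2}},\qquad\bar Y_k=\alpha_k(s)\sqrt h,\qquad\bar R_k=\int_0^\infty\bar Y_k\circ\varphi_t\,dt .
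\]
The logarithmic derivative of $\alpha_k$ is at most $2b$ in absolute value. We can therefore fix $b>0$ so small that every $\bar Y_k$ is admissible. Then
\[
\sum_k\bar Y_k^2=h,\qquad\bar Y_k\asymp\|\theta\|e^{-b|s-k|},\qquad\dot{\bar R}_k=-\bar Y_k,\qquad\bar Y_k/\beta_1\le\bar R_k\le\bar Y_k/\mu_1 .
\]
Since $\mu<\mu_1$ and $\beta_1<\beta$, it follows that
\begin{equation}\label{eq:ideal}
P_{\bar R_k}\asymp Q_{\bar R_k}\asymp-\dot P_{\bar R_k}\asymp-\dot Q_{\bar R_k}\asymp\bar Y_k .
\end{equation}

\emph{Truncation.} The $\bar R_k$ need not be smooth across trajectories, and they may decay too slowly for (iv). For small $\delta,\epsilon>0$, define
\[
Y_k=\Big(\frac1{\bar Y_k}+\frac\epsilon{E_k}\Big)^{-1},\qquad R_k=(1-\delta)\,\chi\Big(\frac{s-k}m\Big)\int_0^mY_k\circ\varphi_t\,dt .
\]
The $R_k$ have the stated supports and order, and are admissible where $|s-k|\le m$. Moreover,
\begin{equation}\label{eq:dominate}
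|R_k|+|\dot R_k|+|\ddot R_k|\le CY_k\le C\min(\bar Y_k,E_k/\epsilon),
\end{equation}
with $C$ independent of $\delta$, $\epsilon$ and $m\ge1$. This gives (iv) once $\epsilon$ is fixed.

Let $\epsilon\to0$ and $m\to\infty$. On windows of fixed width, $Y_k/\bar Y_k\to1$ and $\dot Y_k/\dot{\bar Y}_k\to1$ uniformly. The tails in $t$ are controlled by admissibility, and the tails in $k$ by \eqref{eq:dominate}. Hence $R-(1-\delta)\bar R$ and its first two time derivatives have norm $o(1)\|\theta\|$, uniformly on $X_*$.

\emph{Restoring the speed.} Define $\Omega>0$ by
\[
\Omega^2=\frac{h-(1+\delta)\|\dot R\|^2}{\delta\|R\|^2}.
\]
For fixed $\delta$, the right side converges uniformly, together with its time derivative, to
\[
\frac{1+\delta-\delta^2}{(1-\delta)^2}\,\frac{h}{\|\bar R\|^2}.
\]
So if $\epsilon$ and $1/m$ are small enough in terms of $\delta$, then $\Omega$ is well defined and has order $0$. Also $\Omega$, $1/\Omega$ and $\dot\Omega$ are bounded independently of $\delta$. Let $\dot\phi_k=\Omega$ with $\phi_k=0$ on $\{s=k\}$, and put
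\[
W_k=\sqrt\delta\,R_k\,(\cos\phi_k,\sin\phi_k).
\]
Then $\|\dot Z\|^2=h$. Furthermore, $Z-(\bar R,0)$ and its first two time derivatives have norm at most $C\sqrt\delta\,\|\theta\|$.

\emph{Choice of constants.} Since $\omega_Z^\tp g=\|\dot Z\|^2-h=0$, equation \eqref{eq:dG} gives
\begin{equation}\label{eq:Gdot}
\dot G_Z=P_Z^\tp\dot Q_Z,\qquad\dot G_Z^*=\dot P_Z^\tp Q_Z .
\end{equation}
By \eqref{eq:ideal}, both are at most $-c\|\theta\|^2$ for all small $\delta$. Integrating to $t=\infty$ gives (i), with $c_0$ independent of $\delta$. The bound $\|P_Z\|,\|Q_Z\|\le C\|\theta\|$ is also independent of $\delta$, so we can choose $S$ to satisfy the second part of (ii). By \eqref{eq:ideal}, the ideal amplitudes satisfy (iii) for this $S$. Now fix $\delta$ so small that $Z$ satisfies (iii) and the first part of (ii). Finally fix $\epsilon$. Every sufficiently large $m$ then works, with the same constants.
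\end{proof}

\paragraph{Directions}
We now attach a rotating unit vector to each amplitude $R_k$. Together with Lemma~\ref{lem:correct}, the next lemma proves Theorem~\ref{thm:main}(b).

\begin{lemma}\label{lem:fan}
There are maps $\Phi_n\colon X_*\to\fR^{N_n}$, each of order $1$, that satisfy \eqref{eq:goal}. For large $n$ they also satisfy $G,G^*\ge c\|\theta\|^2$ and $\|P\|,\|Q\|\le C\|\theta\|$, with constants independent of $n$.
\end{lemma}

\begin{proof}
Take $Z$ from Lemma~\ref{lem:amp}, with $m>S+1$ to be fixed in Step 4. In this proof, $c$ and $C$ depend on neither $m$ nor $n$. Constants in $O(\cdot)$ may depend on $m$, but not on $n$.

\emph{Step 1: the maps.} For $x\in\fR^D$ define the unit vector $u(x)=\bigotimes_{i=1}^D(\cos x_i,\sin x_i)^{\otimes n}$. It satisfies
\[
u(x)^\tp u(x+z)=\sigma(z):=\prod_i\cos^nz_i,\qquad Du^\tp Du=nI,\qquad\|D^2u\|\le Cn .
\]
For $\|z\|\le1$ we have $0\le\sigma(z)\le e^{-n\|z\|^2/2}$ and
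\begin{equation}\label{eq:sigma}
\tfrac13\min(1,n\|z\|^2)\le1-\sigma(z)\le\min(1,n\|z\|^2).
\end{equation}

The residual $\omega_Z$ is orthogonal to $g$, so it lies in the range of every $D\xi_k^\tp$. Define $\psi_k$ by
\[
\dot\psi_k=-(D\xi_k^\tp)^+\,\omega_Z/\|R\|^2,\qquad\psi_k=0\text{ on }\{s=k\},
\]
where ${}^+$ denotes the pseudoinverse. The $\psi_k$ have order $0$ on windows, uniformly in $k$, and
\begin{equation}\label{eq:psi}
\omega_Z+\sum_kR_k^2\,D\xi_k^\tp\dot\psi_k=0 .
\end{equation}
Put
\[
u_k=u(\xi_k+\psi_k/n),\qquad\Phi_n=\big((R_ku_k)_{k\ge0},\,W\big).
\]
For now $\Phi_n$ has infinitely many coordinates, of which boundedly many are nonzero at each point. Since $u_k^\tp Du_k=0$ and $\dot\xi_k=0$, equation \eqref{eq:psi} gives
\begin{equation}\label{eq:res}
\omega_{\Phi_n}=\omega_Z+\sum_kR_k^2\,(D\xi_k+D\psi_k/n)^\tp\dot\psi_k=\frac1n\sum_kR_k^2\,D\psi_k^\tp\dot\psi_k .
\end{equation}
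This tends to zero in order $1$.

The $k$th blocks of $P$ and $Q$ are $p_ku_k-R_k\dot u_k$ and $q_ku_k+R_k\dot u_k$, and $\|\dot u_k\|^2=\|\dot\psi_k\|^2/n$. It follows that
\begin{equation}\label{eq:Gn}
G_Z-G=G_Z^*-G^*=\frac12\sum_kR_k^2\|\dot u_k\|^2=O(\|\theta\|^2/n).
\end{equation}
Likewise, $\|P\|^2$ and $\|Q\|^2$ are within $O(\|\theta\|^2/n)$ of their values for $Z$. This proves the last assertion of the lemma. By (i) and (ii), it also shows that
\begin{equation}\label{eq:far}
\Delta\ge\frac{c_0}4\big(\|\theta\|^2+\|\theta'\|^2\big)
\end{equation}
when $|s-s'|\ge S$ and $n$ is large.

\emph{Step 2: expansion of the gap.} From now on let $|s-s'|\le S$ and $j=\lfloor s\rfloor$. Write
\[
\ell=\|\theta\|,\quad a=|s-s'|,\quad d_k=\|\xi_k'-\xi_k\|,\quad d=d_j,\quad r=a+d,\quad w=\min(1,\sqrt n\,d).
\]
Thus $a$ measures separation along the flow and $d$ measures separation across it. We have $\|\theta-\theta'\|\asymp\ell r$ and $d\le w$. Only indices with $|s-k|\le2m+S$ contribute below, and for these $d_k=O(d)$ and $d=O(d_k)$. Put
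\[
z_k=\xi_k'-\xi_k+(\psi_k'-\psi_k)/n,\qquad\sigma_k=\sigma(z_k).
\]
Then $\|z_k\|=d_k+O(r/n)$, which is at most $1$ for large $n$. By \eqref{eq:sigma},
\begin{equation}\label{eq:sigmak}
\tfrac16\min(1,nd_k^2)-O(r^2/n)\le1-\sigma_k\le2\min(1,nd_k^2)+O(r^2/n).
\end{equation}
Differentiating $\sigma$ gives $\dot u_k^\tp u_k'=\sigma_k(\tan z_k)^\tp\dot\psi_k$ and $u_k^\tp\dot u_k'=-\sigma_k(\tan z_k)^\tp\dot\psi_k'$, where $\tan$ acts on each coordinate. Substituting these and \eqref{eq:Gn} in \eqref{eq:gap} yields the exact identity
\begin{align*}
\Delta={}&G_Z'+G_Z^*-P_Z^\tp Q_Z'+\sum_kp_kq_k'(1-\sigma_k)-\frac12\sum_k\|R_k\dot u_k-R_k'\dot u_k'\|^2\\
&+\sum_k\sigma_k(\tan z_k)^\tp\big(p_kR_k'\dot\psi_k'+R_kq_k'\dot\psi_k\big)-(\beta-\mu)\,\omega_{\Phi_n}^\tp(\theta'-\theta).
\end{align*}
We collect the errors in the quantity
\[
\mathcal E=\ell^2\,(d+r/n)\,(r+w^2).
\]
The bounds on $Du$ and $D^2u$ give $\|R_k\dot u_k-R_k'\dot u_k'\|=O(\ell(d+r/\sqrt n))$, so the sum of squares is $O(\mathcal E)$. Since $p_k+q_k=(\beta-\mu)R_k$, the bracket in the second line is $(\beta-\mu)R_k^2\dot\psi_k+O(\ell^2r)$. Also $\sigma_k\tan z_k=z_k+O(\|z_k\|(r+w^2))$. So the sum in the second line is
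\[
(\beta-\mu)\sum_kR_k^2\,\dot\psi_k^\tp z_k+O(\mathcal E).
\]
By \eqref{eq:res} and \eqref{eq:taylor}, the contribution of $(\psi_k'-\psi_k)/n$ cancels the residual term up to $O(\ell^2r^2/n)$. We conclude that
\begin{equation}\label{eq:expansion}
\Delta=B+\sum_kp_kq_k'(1-\sigma_k)+O(\mathcal E),
\end{equation}
where
\[
B(\theta,\theta')=G_Z'+G_Z^*-P_Z^\tp Q_Z'+(\beta-\mu)\sum_kR_k^2\,\dot\psi_k^\tp(\xi_k'-\xi_k)
\]
does not depend on $n$.

\emph{Step 3: separation along the flow.} Let $\theta_1=\varphi_\tau(\theta)$ be the point of scale $s'$ on the trajectory of $\theta$. Then $|\tau|\ge a/\rho_+$ and $\|\theta'-\theta_1\|\le C\ell d$. The $\xi_k$ are constant on trajectories, so \eqref{eq:Gdot} and (iii) give
\[
B(\theta,\theta_1)=\int_0^\tau\!\!\int_0^{t_2}\dot P_Z(\varphi_{t_1}(\theta))^\tp\,\dot Q_Z(\varphi_{t_2}(\theta))\,dt_1\,dt_2\ge c\,\ell^2a^2 .
\]
By \eqref{eq:dG} and \eqref{eq:psi}, the gradient of $B(\theta,\cdot)$ vanishes at $\theta$. It is therefore $O(\ell a)$ at $\theta_1$. Expanding about $\theta_1$ gives
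\begin{equation}\label{eq:along}
B(\theta,\theta')\ge c\,\ell^2a^2-O\big(\ell^2(ad+d^2)\big)\ge c\,\ell^2a^2-O(\mathcal E).
\end{equation}

\emph{Step 4: separation across the flow.} Consider the sum in \eqref{eq:expansion}. By (iii) and \eqref{eq:sigmak}, its $j$th term is at least $\frac{c_1}6\ell^2w^2-O(\mathcal E)$. By (iv), all terms with $|s-k|\le m-S$ are nonnegative.

For the remaining terms, let $\theta_2$ be the point of scale $s$ on the trajectory of $\theta'$. Then $\|\theta_2-\theta\|\le C\ell d$ and $\xi_k(\theta_2)=\xi_k'$. Admissibility gives $E_k(\theta_1)\le CE_k(\theta)$. Hence
\[
|p_k|\le CE_k,\qquad|q_k'|\le CE_k+O(\ell d),\qquad d_k\le\big(C\ell\|D\xi_k\|+O(d)\big)\,d ,
\]
with $E_k$ and $D\xi_k$ evaluated at $\theta$. By \eqref{eq:sigmak} and Lemma~\ref{lem:tail},
\[
|p_kq_k'|(1-\sigma_k)\le CE_k^2\big(1+\ell\|D\xi_k\|\big)^2w^2+O(\mathcal E)\le Ce^{-2\gamma|s-k|}\ell^2w^2+O(\mathcal E).
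\]
The terms with $|s-k|>m-S$ thus total at most $Ce^{-2\gamma m}\ell^2w^2+O(\mathcal E)$ in absolute value. Here $C$ does not depend on $m$, so we can now fix $m$ with $Ce^{-2\gamma m}\le c_1/12$. Combining this with \eqref{eq:expansion} and \eqref{eq:along} gives
\begin{equation}\label{eq:almost}
\Delta\ge c\,\ell^2(a^2+w^2)-O(\mathcal E).
\end{equation}

\emph{Step 5: absorbing the error.} If $d\le d_*$, then $d\le\max(d_*,n^{-1/2})\,w$. Since $r\le a+w$, this gives
\[
\mathcal E\le2\big(\max(d_*,n^{-1/2})+1/n\big)\,\ell^2(a+w)^2 .
\]
Fix $d_*>0$ small enough. Then \eqref{eq:almost} gives $\Delta\ge\frac c2\ell^2(a^2+d^2)$ for $d\le d_*$ and all large $n$.

If $d\ge d_*$, then $\sigma_k$, $\dot u_k$ and $\dot u_k'$ tend to zero uniformly as $n\to\infty$. So $P^\tp Q'=P_W^\tp Q_W'+o(1)\ell^2$, and \eqref{eq:far} again follows from (i) and (ii). This proves \eqref{eq:goal} for all pairs of points.

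\emph{Step 6: finitely many coordinates.} Fix an integer $K>4m+S$. Let the blocks $(R_ku_k,W_k)$ whose indices agree modulo $K$ share the same coordinates, by adding them. Blocks that are added have supports more than $S$ apart in scale. Hence $\omega$, $G$, $G^*$, $\|P\|$ and $\|Q\|$ are unchanged, and so is $\Delta$ when $|s-s'|\le S$. For $|s-s'|\ge S$, the proof of \eqref{eq:far} used only the bound $P^\tp Q'\le\|P\|\|Q'\|$, so it still applies.
\end{proof}

\paragraph{Smoothness at the Minimum}
It remains to prove the sufficiency in Theorem~\ref{thm:main}(c). Suppose that $HA$ is symmetric.

\begin{proof}
\emph{A smooth metric.} The existence of a smooth metric with $M_0g=y$ is due to \cite{BM}, and we include a short argument. By \eqref{eq:linear}, the matrix $\bar M=-HA^{-1}=A^{-\tp}(-HA)A^{-1}$ is symmetric and positive definite. The components $g_i$ are local coordinates at the origin, and $y-\bar Mg$ vanishes there to second order. Hence $y-\bar Mg=\sum_{i,j}g_ig_jv_{ij}$ for some smooth vectors $v_{ij}=v_{ji}$. With $e_i$ the standard basis, the matrix
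\[
\bar M+\sum_{i,j}\Big[g_i\big(v_{ij}e_j^\tp+e_jv_{ij}^\tp\big)-(v_{ij}^\tp g)\,e_je_i^\tp\Big]
\]
is symmetric, is positive definite near the origin, and maps $g$ to $y$. Gluing it to $yy^\tp/h+I-gg^\tp/\|g\|^2$ with a partition of unity gives $M_0$ on $X$.

\emph{A local model.} Let $\Phi^0$ be a Nash embedding of $(X,M_0)$ with $\Phi^0(0)=0$. Its residual is zero. At $\theta=\theta'=0$, the Hessian of its gap in $\theta'$ is the quadratic form
\[
(DP\,v)^\tp DQ\,v=\big((-A-\mu I)v\big)^\tp\bar M\,(A+\beta I)v .
\]
The matrix $-A$ is self-adjoint for $\bar M$, and by \eqref{eq:linear} its eigenvalues lie in $[\rho_-,\rho_+]$. So this form is positive definite, and $\Delta_{\Phi^0}\ge c\|\theta-\theta'\|^2$ on a small ball. Taking one of the two points to be the origin gives $G_{\Phi^0},G_{\Phi^0}^*\ge c\|\theta\|^2$ on that ball.

\emph{Joining the two maps.} With $\Phi_n$ from Lemma~\ref{lem:fan}, define
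\[
\tilde\Phi_n=(\cos\vartheta\;\Phi^0,\ \sin\vartheta\;\Phi_n),\qquad\vartheta=\frac\pi2\,\chi(s/T).
\]
This map equals $(0,\Phi_n)$ for $s\le T$ and $(\Phi^0,0)$ for $s\ge2T$. So it is smooth on $X$, and its residual vanishes near the origin.

Given $\theta$, compare $\tilde\Phi_n$ with the mixture obtained by freezing $\vartheta$ at its value at $\theta$. On any fixed range of scales around $s$, each order $1$ seminorm of the difference is $O(1/T)$, with a constant depending on $n$. The frozen mixture involves $\Phi^0$ only if $s\ge T$, which for large $T$ is deep inside the small ball.

We now take $T=T_n$ large. First, we make the first $n$ seminorms of $\omega_{\tilde\Phi_n}$ exceed those of $\omega_{\Phi_n}$ by at most $1/n$. Then $\omega_{\tilde\Phi_n}\to0$ in order $1$. Second, $\tilde\Phi_n$ inherits from the frozen mixtures the bounds $G,G^*\ge c\|\theta\|^2$ and $\|P\|,\|Q\|\le C\|\theta\|$, with constants independent of $n$. By \eqref{eq:gap}, these give the gap bound in \eqref{eq:goal} when $|s-s'|$ exceeds some fixed $S_1$. Third, for $|s-s'|\le S_1$, the estimate \eqref{eq:taylor} shows that the gap differs from that of the frozen mixture by $O(1/T)\|\theta-\theta'\|^2$. So the gap bound holds for these pairs too, once $T_n$ is large enough.

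The maps $\tilde\Phi_n$ therefore satisfy all the hypotheses of Lemma~\ref{lem:correct}, which gives a feature map that is smooth on $X$.
\end{proof}

\end{document}
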